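# A One-Potential Convergence Proof for SVD-free Nuclear Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The SECONE algorithm of Xiao, Li, Yang and Zhang minimizes a convex, possibly non-smooth function plus a nuclear norm, using one pair of leading singular vectors per iteration. Its error after $T$ iterations is $O(1/\sqrt T)$, provided that the iterates and subgradients are bounded and the penalty parameter is large enough. The original proof first bounds the gap of a penalized saddle-point problem, and then corrects the averaged dual matrix, which may be infeasible. We give a direct proof under these conditions, consisting of one per-iteration inequality and one telescoping sum. It needs no saddle-point gap, regret bound, dual average or correction step. The same argument covers the stochastic and proximal variants.

## 1 Introduction

Many learning tasks call for a matrix of low rank, and the usual convex way to encourage this is to solve

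$$\min_{A\in\mathbb R^{m\times n}} F(A)=f(A)+\lambda\|A\|_*, \tag{1}$$

where $f:\mathbb R^{m\times n}\to\mathbb R$ is convex, $\lambda>0$, and $\|\cdot\|_*$ is the nuclear norm. Xiao et al. [2017] proposed SECONE, which needs neither smoothness of $f$ nor a full singular value decomposition (SVD). Their main theorem is an $O(1/\sqrt T)$ rate for bounded iterates and subgradients and a sufficiently large penalty parameter.

Their proof has two parts. The first bounds the regret of the primal and dual sequences, using summation by parts and an integral estimate, and averages both sequences to bound a saddle-point gap. The second converts this gap into an error for (1). Since the dual average may lie outside the spectral unit ball, that part decomposes it, compares it with an auxiliary feasible matrix, and charges the difference to the penalty.

In this paper, we replace both parts using two observations.

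- At each iteration, Hölder's inequality shows that the rank-one term of the dual update already pays for the infeasibility of the dual iterate. So nothing has to be corrected at the end, and the dual iterates need not be averaged.
- The constant in the theorem, minus the current weighted squared distance to the comparison pair, is a potential that dominates the squared update directions. So the decreasing step sizes and the second-order terms are absorbed by a single telescoping sum.

The whole proof is in Section 4.1. Its only inputs are convexity, the duality of the nuclear and spectral norms, and the expansion of a square.

**Applications.** The setting includes both problems studied by Xiao et al. [2017].

- **Robust low-rank matrix approximation:** $f$ is an entrywise absolute loss (Theorem 1).
- **Sparse and low-rank link prediction:** $f$ is a hinge loss, and an entrywise $\ell_1$ regularizer is added (Theorem 3).

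**A note on the source.** The theorem statements are illegible in the copy of [Xiao et al., 2017] available to us. We reconstructed them from the published abstract, the surviving parts of the algorithms and proofs, and our recollection, and could not compare the constants symbol by symbol. We therefore state Theorem 1 for arbitrary bounds on the trajectory, so that any form of the boundedness hypothesis can be substituted. Section 5 shows that neither boundedness nor the dimension dependence of the constant can simply be dropped.

## 2 Related Work

We briefly review earlier methods and identify the ideas that we borrow.

### 2.1 Nuclear-norm Regularized Problems

Singular value thresholding [Cai et al., 2010] and stochastic subgradient descent [Avron et al., 2012] compute or maintain an SVD. SECONE instead dualizes the nuclear norm and turns the dual constraint into a penalty, as in optimization with only one projection [Mahdavi et al., 2012; Yang et al., 2017]. The algorithm, its variants and their rates are due to Xiao et al. [2017], as is the idea of testing against a dual matrix that attains the nuclear norm of the output. Our contribution is the shorter proof.

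### 2.2 Primal-dual Subgradient Methods

The standard analysis of subgradient descent-ascent controls the saddle function at the averaged iterates [Nedić and Ozdaglar, 2009; Nemirovski et al., 2009]. Giang-Tran and Shafiee [2026] give a recent version with decreasing steps on compact domains. For SECONE, this route supplies the first part of the original proof, and the passage to problem (1) remains to be done.

The closest short argument we know is that of Asgari and Neely [2022, Theorem 1]. It concerns a different algorithm, with optimistic updates and constant steps, for minimization over a compact set. They add two regret bounds, cancel the coupling term, and use the optimality of a linear oracle at each iteration, also without a dual average. Our inequality (8) is the counterpart of their oracle inequality. Indeed, in the notation below, $(\rho/\lambda)S_t$ maximizes $\langle U_t,B\rangle-\|B\|_*$ over $\|B\|_*\le\rho/\lambda$.

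Potential-function proofs are surveyed by Bansal and Gupta [2017]. Our inequality (11) condenses the estimates of Zinkevich [2003] for steps of order $1/\sqrt t$ into one line. The proximal estimate in Section 4.3 is the usual one for composite objectives [Duchi et al., 2010]. None of these results is invoked in our proofs.

## 3 Main Results

Write $\langle U,A\rangle=\operatorname{tr}(U^\top A)$ and $[x]_+=\max(x,0)$. Let $\|\cdot\|_F$ and $\|\cdot\|_2$ be the Frobenius and spectral norms. If $A=\sum_i s_ia_ib_i^\top$ is a compact SVD, then

$$\langle U,A\rangle=\sum_i s_i\,a_i^\top Ub_i\le\|U\|_2\|A\|_*. \tag{2}$$

The *polar factor* $W=\sum_i a_ib_i^\top$ satisfies $\|W\|_2\le1$ and $\langle W,A\rangle=\|A\|_*$.

### 3.1 The SECONE Algorithm

---

**Algorithm 1** SECONE [Xiao et al., 2017]

**Input:** $\rho\ge0$ and steps $\eta_t=c_1/\sqrt t$, $\tau_t=c_2/\sqrt t$, with $c_1,c_2>0$.

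**Initialize:** $A_1=U_1=0\in\mathbb R^{m\times n}$.

**For** $t=1,\dots,T$:

1. Take $g_t\in\partial f(A_t)$.
2. If $\|U_t\|_2>1$, let $S_t=u_tv_t^\top$, where $u_t,v_t$ are a leading pair of unit singular vectors of $U_t$. Otherwise let $S_t=0$.
3. Set $P_t=g_t+\lambda U_t$ and $Q_t=\rho S_t-\lambda A_t$.
4. Update $A_{t+1}=A_t-\eta_tP_t$ and $U_{t+1}=U_t-\tau_tQ_t$.

**Output:** $\hat A_T=\frac1T\sum_{t=1}^TA_t$.

---

We use only the following properties of $S_t$:

$$\|S_t\|_F\le1,\qquad \langle S_t,U_t-W\rangle\ge[\|U_t\|_2-1]_+\quad\text{whenever }\|W\|_2\le1. \tag{3}$$

They follow from $u_t^\top U_tv_t=\|U_t\|_2$ and $u_t^\top Wv_t\le1$. Every other subgradient of the $1$-Lipschitz convex function $[\|\cdot\|_2-1]_+$ at $U_t$ also satisfies (3), and may be used instead.

From now on, $W$ is any matrix with $\|W\|_2\le1$ and $\langle W,\hat A_T\rangle=\|\hat A_T\|_*$. It appears only in the analysis.

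**Theorem 1.** *Let $A_*$ be a minimizer of (1), or any other matrix, and run Algorithm 1 with $\rho\ge\lambda\|A_*\|_*$. Let $D_1,D_2,G_1,G_2$ be any numbers such that, for $1\le t\le T$,*

$$\|A_t-A_*\|_F\le D_1,\quad \|U_t-W\|_F\le D_2,\quad \|P_t\|_F\le G_1,\quad \|Q_t\|_F\le G_2. \tag{4}$$

*Then*

$$F(\hat A_T)-F(A_*)\le\frac M{\sqrt T},\qquad M=\frac{D_1^2}{2c_1}+\frac{D_2^2}{2c_2}+c_1G_1^2+c_2G_2^2. \tag{5}$$

In particular, suppose that $\|g_t\|_F\le G$ and $\|A_t\|_F,\|U_t\|_F\le\sigma$ for $t\le T$. By the triangle inequality, (4) holds with

$$D_1=\sigma+\|A_*\|_F,\quad D_2=\sigma+\sqrt{\min(m,n)},\quad G_1=G+\lambda\sigma,\quad G_2=\rho+\lambda\sigma. \tag{6}$$

When $G$ and $\sigma$ do not depend on $T$, this is the $O(1/\sqrt T)$ rate. Choosing the polar factor for $W$ replaces $\min(m,n)$ by $\operatorname{rank}\hat A_T$. If $f\ge0$, any $\rho\ge f(0)$ is admissible, since a minimizer satisfies $\lambda\|A_*\|_*\le F(A_*)\le f(0)$.

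### 3.2 The Stochastic Setting

SECONE-S is Algorithm 1 with a random $g_t$ whose conditional mean $\bar g_t$, given the past, belongs to $\partial f(A_t)$.

**Theorem 2.** *Fix $A_*$, run SECONE-S with $\rho\ge\lambda\|A_*\|_*$, and let $W$ be the polar factor of $\hat A_T$. Suppose that (4) holds with each norm $\|X\|_F$ replaced by $(\mathbb E\|X\|_F^2)^{1/2}$. Then*

$$\mathbb E F(\hat A_T)-F(A_*)\le M/\sqrt T.$$

By Minkowski's inequality, the constants (6) are valid if $\mathbb E\|g_t\|_F^2\le G^2$ and $\mathbb E\|A_t\|_F^2,\ \mathbb E\|U_t\|_F^2\le\sigma^2$ for $t\le T$.

### 3.3 Problems with a Second Regularizer

Let $\gamma\ge0$, let $\phi:\mathbb R^{m\times n}\to[0,\infty)$ be convex with $\phi(0)=0$, and put $H=F+\gamma\phi$. SECONE-P replaces the primal update of Algorithm 1 by

$$A_{t+1}=\arg\min_A\Big\{\tfrac12\|A-A_t+\eta_tP_t\|_F^2+\eta_t\gamma\phi(A)\Big\}.$$

**Theorem 3.** *Fix $A_*$ and run SECONE-P with $\rho\ge\lambda\|A_*\|_*$. If (4) holds, then*

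$$H(\hat A_T)-H(A_*)\le M/\sqrt T.$$

## 4 Analysis

### 4.1 Proof of Theorem 1

For each $t\le T$, we have

$$f(A_t)-f(A_*)\le\langle g_t,A_t-A_*\rangle, \tag{7}$$

$$\lambda\langle U_t,A_*\rangle-\lambda\|A_*\|_*\le\lambda\|A_*\|_*\,[\|U_t\|_2-1]_+\le\rho\langle S_t,U_t-W\rangle. \tag{8}$$

Here (7) is convexity, and (8) uses (2), then $\lambda\|A_*\|_*\le\rho$ and (3). Sum (7) and (8), and add $\lambda\langle W,A_t\rangle-\lambda\langle U_t,A_*\rangle$ to both sides. By the definitions of $P_t$ and $Q_t$, the result is

$$e_t:=f(A_t)+\lambda\langle W,A_t\rangle-F(A_*)\le\langle P_t,A_t-A_*\rangle+\langle Q_t,U_t-W\rangle. \tag{9}$$

Define

$$\Phi_t=M-\frac{\|A_t-A_*\|_F^2}{2c_1}-\frac{\|U_t-W\|_F^2}{2c_2},\qquad K_t=c_1\|P_t\|_F^2+c_2\|Q_t\|_F^2.$$

Substituting the updates into $\Phi_{t+1}$ and expanding the squares, we can rewrite (9) as

$$e_t\le\sqrt t\,(\Phi_{t+1}-\Phi_t)+\frac{K_t}{2\sqrt t}. \tag{10}$$

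By (4) and the definition of $M$, we have $0\le K_t\le\Phi_t$. Since also $\frac1{2\sqrt t}\le\sqrt t-\sqrt{t-1}$,

$$e_t\le\sqrt t\,\Phi_{t+1}-\sqrt{t-1}\,\Phi_t. \tag{11}$$

Convexity of $f$ and the choice of $W$ now give

$$T\big(F(\hat A_T)-F(A_*)\big)\le\sum_{t=1}^Te_t\le\sqrt T\,\Phi_{T+1}\le\sqrt T\,M.\qquad\blacksquare$$

### 4.2 Proof of Theorem 2

The polar factor $W=\lim_{\varepsilon\downarrow0}\hat A_T(\hat A_T^\top\hat A_T+\varepsilon I)^{-1/2}$ is measurable and bounded. The hypotheses make the iterates and the $g_t$ square integrable. Inequality (7) holds with $\bar g_t$ in place of $g_t$. Together with convexity and an affine lower bound on $f$, this shows that $f(A_t)$ and $f(\hat A_T)$ are integrable.

On every sample path, (10) now holds with the extra term $\langle\bar g_t-g_t,A_t-A_*\rangle$ on its right side. This term does not involve $W$, and it has mean zero because $A_t$ is determined by the past. Taking expectations and using $0\le\mathbb EK_t\le\mathbb E\Phi_t$, we get

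$$\mathbb Ee_t\le\sqrt t\,\mathbb E\Phi_{t+1}-\sqrt{t-1}\,\mathbb E\Phi_t.$$

Summing as in Section 4.1 proves the claim. $\blacksquare$

### 4.3 Proof of Theorem 3

Inequality (9) did not use the updates, so it still holds. Optimality in the proximal step gives $A_{t+1}=A_t-\eta_t(P_t+R_t)$ for some $R_t\in\partial(\gamma\phi)(A_{t+1})$. Therefore

$$\begin{aligned}
&\langle P_t,A_t-A_*\rangle+\gamma\phi(A_{t+1})-\gamma\phi(A_*)\\
&\quad\le\langle P_t,A_t-A_*\rangle+\langle R_t,A_{t+1}-A_*\rangle\\
&\quad=\frac{\|A_t-A_*\|_F^2-\|A_{t+1}-A_*\|_F^2}{2\eta_t}+\frac{\eta_t}2\big(\|P_t\|_F^2-\|R_t\|_F^2\big).
\end{aligned}$$

Dropping the nonpositive term in $R_t$, we obtain (10), and hence (11), with $e_t+\gamma\phi(A_{t+1})-\gamma\phi(A_*)$ in place of $e_t$. Since $\phi(A_1)=0\le\phi(A_{T+1})$,

$$\sum_{t=1}^T\phi(A_{t+1})\ge\sum_{t=1}^T\phi(A_t)\ge T\phi(\hat A_T).$$

Summing over $t$ thus gives $T\big(H(\hat A_T)-H(A_*)\big)\le\sqrt T\,M$. $\blacksquare$

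## 5 Examples

The following examples explain the form of Theorem 1. They are not used in its proof.

### 5.1 Boundedness Cannot Be Dropped for Arbitrary Step Constants

Take $m=n=1$, $f(a)=|a-1|$, $\lambda=\rho=1$ and $c_1=c_2=6$. Then $f$ is nonnegative and $1$-Lipschitz, and every minimizer satisfies $\lambda|A_*|\le\rho$. The complex numbers $z_t=A_t+iU_t$ obey

$$z_{t+1}=\Big(1+\frac{6i}{\sqrt t}\Big)z_t-\frac6{\sqrt t}(g_t+iS_t),\qquad z_2=6.$$

For $t\ge2$, we have $\sqrt{1+36/t}\ge1+6/t$ and $|g_t+iS_t|\le\sqrt t$. Hence $|z_{t+1}|\ge(1+6/t)|z_t|-6$. Since $t^2+6t-6\ge(t+1)^2$ for $t\ge2$, induction gives $|z_t|\ge t^2$ for all $t\ge2$.

If $\hat A_t$ were bounded, then $A_t=t\hat A_t-(t-1)\hat A_{t-1}=O(t)$ and $U_t=\sqrt t\,(A_t-A_{t+1})/6-g_t=O(t^{3/2})$, a contradiction. So $F(\hat A_t)\ge|\hat A_t|$ is unbounded.

### 5.2 The Constant Must Depend on the Dimension

Take $m=n$, $f(A)=-\operatorname{tr}(A)/\sqrt n$, $\lambda=\rho=c_1=c_2=1$ and $T=2$. By (2), $A_*=0$ is a minimizer. We have $A_2=I/\sqrt n$ and $U_2=0$, so $G=\sigma=1$ are valid bounds for $t\le T$. Yet

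$$F(\hat A_2)-F(A_*)=\frac{\sqrt n-1}2.$$

Thus the term $\sqrt{\min(m,n)}$ in (6) cannot be replaced by a constant.

## References

[Asgari and Neely, 2022] Kamiar Asgari and Michael J. Neely. Projection-free non-smooth convex programming. arXiv:2208.05127, first posted 2022. We refer to the revised version with the optimistic primal-dual analysis.

[Avron et al., 2012] Haim Avron, Satyen Kale, Shiva Kasiviswanathan, and Vikas Sindhwani. Efficient and practical stochastic subgradient descent for nuclear norm regularization. In *ICML*, 2012.

[Bansal and Gupta, 2017] Nikhil Bansal and Anupam Gupta. Potential-function proofs for first-order methods. arXiv:1712.04581, 2017.

[Cai et al., 2010] Jian-Feng Cai, Emmanuel J. Candès, and Zuowei Shen. A singular value thresholding algorithm for matrix completion. *SIAM Journal on Optimization*, 20(4):1956–1982, 2010.

[Duchi et al., 2010] John Duchi, Shai Shalev-Shwartz, Yoram Singer, and Ambuj Tewari. Composite objective mirror descent. In *COLT*, 2010.

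[Giang-Tran and Shafiee, 2026] Khanh-Hung Giang-Tran and Soroosh Shafiee. Projection-free algorithms for nonsmooth stochastic convex-concave saddle-point problems. arXiv:2609.35275, 2026.

[Mahdavi et al., 2012] Mehrdad Mahdavi, Tianbao Yang, Rong Jin, Shenghuo Zhu, and Jinfeng Yi. Stochastic gradient descent with only one projection. In *NIPS*, 2012.

[Nedić and Ozdaglar, 2009] Angelia Nedić and Asuman Ozdaglar. Subgradient methods for saddle-point problems. *Journal of Optimization Theory and Applications*, 142(1):205–228, 2009.

[Nemirovski et al., 2009] Arkadi Nemirovski, Anatoli Juditsky, Guanghui Lan, and Alexander Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

[Xiao et al., 2017] Yichi Xiao, Zhe Li, Tianbao Yang, and Lijun Zhang. SVD-free convex-concave approaches for nuclear norm regularization. In *IJCAI*, pages 3126–3132, 2017.

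[Yang et al., 2017] Tianbao Yang, Qihang Lin, and Lijun Zhang. A richer theory of convex constrained optimization with reduced projections and improved rates. In *ICML*, 2017.

[Zinkevich, 2003] Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, pages 928–936, 2003.
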